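# Preconditioned primal-dual algorithms: dimension-free rates and the UMD property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the primal-dual algorithm (PDA) for $\min_x f(Kx)+g(x)$ can gain from preconditioning when distances are measured in arbitrary norms. The governing quantity is $T_N(K)$, the best constant in a comparison inequality for tangent martingales of length $N$. A PDA with adaptively chosen convex preconditioners, solving one subproblem in $g$ and one in $f^*$ per iteration, has ergodic gap $\mathcal O(T_N(K)/N)$ on the unit balls. For the block-diagonal operator formed by sufficiently many copies of $K$, no deterministic method built from such subproblems does better, up to an absolute constant. Consequently, splitting has a uniform $\mathcal O(1/N)$ rate on the $\ell_p$-sums ($1<p<\infty$) of finite-dimensional subspaces of a Banach space exactly when that space has the UMD property. These bounds count subproblems only, and the general preconditioners come from an existence proof. For $\ell_p$ norms we give explicit coordinatewise preconditioners, with an $\mathcal O(1/N)$ bound that depends on $K$ only through its absolute row and column sums. For $p>2$, no deterministic method using ordinary proximal steps has a dimension-free bound, even when $K=I$.

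## 1 Introduction

Let $X$ and $Y$ be finite-dimensional real inner product spaces. We give them two further norms $\|\cdot\|_X$ and $\|\cdot\|_Y$, which need not be Euclidean, and consider the problem
$$\min_{x\in X}\ f(Kx)+g(x),\tag{1}$$
where

- $K:X\to Y$ is a nonzero linear operator, and $L=\max\{\langle Kx,y\rangle:\|x\|_X\le1,\ \|y\|_Y\le1\}$;
- $f:Y\to(-\infty,+\infty]$ and $g:X\to(-\infty,+\infty]$ are closed, proper and convex.

The associated saddle point problem is
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y).\tag{2}$$
The PDA of Chambolle and Pock [2] treats $g$ and $f^*$ separately:
$$y_{n+1}=\mathrm{Prox}_{\sigma f^*}(y_n+\sigma Kz_n),\quad x_{n+1}=\mathrm{Prox}_{\tau g}(x_n-\tau K^*y_{n+1}),\quad z_{n+1}=x_{n+1}+\theta(x_{n+1}-x_n).$$
For Euclidean norms its ergodic rate is $\mathcal O(L/N)$. Larger steps have been obtained by linesearch [3], by prediction and correction [1, 6], and by a finer analysis of the parameter $\theta$ [4, 5]. Another approach is to change the metric of the proximal steps by a diagonal [7] or non-diagonal [8] preconditioner. Chang and Liu [1], following Malitsky and Pock [3], point out that a convincing argument for the benefit of preconditioning is missing. We address this question: what is the best rate that any preconditioning can deliver?

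For general norms, mirror prox [10], dual extrapolation [11] and the Bregman PDA [9] use a fixed strongly convex function on each space. If $K=I$ and the norms are $\ell_p^d$ and its dual, with $p>2$, their $\mathcal O(1/N)$ bounds contain a factor of order at least $d^{1/2-1/p}$. Sherman [12] reduced this factor to a logarithm for box-simplex games by means of an area-convex regularizer, which depends jointly on $x$ and $y$. Jambulapati and Tian [13] simplified his method and extended it to box-spectraplex games. These constructions concern particular domains.

The lower bounds of [15, 16] concern ordinary proximal steps or first-order oracles, and those of [17] restrict the form of the local computations. The recent results of [18] count products with $K$ when $f$ and $g$ are known explicitly, which is the opposite of the situation studied here.

**Contributions.** We allow a method to minimize $g+\phi$ and $f^*+\psi$ for smooth convex functions $\phi,\psi$ of its choice. Section 2 defines this model and the martingale constant $T_N(K)$. Suppose that a saddle point lies in the product of the unit balls.

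- For every $K$ and all norms, an adaptively preconditioned PDA reaches a gap of $4T_N(K)/N$, up to any prescribed tolerance, in $N$ iterations (Theorem 1). The rate is $\mathcal O(L/N)$ whenever one of the two spaces has a bounded UMD constant. This covers Schatten $p$-norms for $1<p<\infty$, and gives $\mathcal O(L\log^2d/N)$ for the spectral and trace norms on $d\times d$ matrices.
- For sufficiently many diagonal copies of any $K$, every deterministic method in the model has worst-case gap at least $T_N(K)/(160N)$, up to an arbitrarily small error (Theorem 2). Hence a uniform $\mathcal O(1/N)$ rate over $\ell_p$-sums characterizes UMD spaces (Theorem 3).
- For $\ell_p$ norms, explicit coordinatewise preconditioners give the rate $24\max\{p,q\}/N$ when $K=I$, where $q=p/(p-1)$ (Theorem 4 and Remark 4). For $p>2$ and fixed $N$, the worst-case gap of every deterministic method with ordinary proximal steps tends to infinity with the dimension (Theorem 5).

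Several ideas are borrowed. Letting the primal metric depend on the dual iterate is due to Sherman [12]. Extremal functions of martingale inequalities go back to Burkholder [22], and related constructions have been used to design online learning algorithms [19, 20, 21]; UMD spaces appear in [21]. Our explicit potential is modeled on the Bellman function of Nazarov and Treil [23], and the lower bounds use resisting oracles [14]. The link that we have not seen elsewhere is that preconditioners for a splitting method are dual, in the sense of optimal transport, to tangent martingales.

Section 2 collects definitions and facts. Section 3 presents the algorithm and its ergodic rate, and Section 4 proves the matching lower bound. Section 5 treats $\ell_p$ norms, and Section 6 concludes.

## 2 Preliminaries

Let $B_X$ and $B_Y$ be the balls of radii $R_x$ and $R_y$ about the origin for $\|\cdot\|_X$ and $\|\cdot\|_Y$, and let $B=B_X\times B_Y$. We assume that (2) has a saddle point $(\bar x,\bar y)\in B$. Accuracy is measured by the gap
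$$G(\hat x,\hat y)=\sup\{\mathcal L(\hat x,y)-\mathcal L(x,\hat y):(x,y)\in B\cap(\operatorname{dom}g\times\operatorname{dom}f^*)\}.$$
It dominates the quantity $\mathcal L(\hat x,\bar y)-\mathcal L(\bar x,\hat y)$ used in [1].

A *preconditioner* is a differentiable, strictly convex function with superlinear growth. A *splitting method* is a deterministic procedure that knows $K$, the norms and the radii, and has access to $g$ and $f^*$ only through the calls
$$\phi\mapsto\operatorname{argmin}(g+\phi),\qquad\psi\mapsto\operatorname{argmin}(f^*+\psi).\tag{3}$$
The preconditioners $\phi,\psi$ and the order of the calls may depend on all earlier answers. Ordinary, variable metric and proximal ADMM steps are of this form, as are Bregman steps generated by a preconditioner.

For $R_x=R_y=1$, let $\mathcal E_N(K)$ be the infimum of the worst-case gap over splitting methods with at most $N$ calls of each kind. By rescaling, other radii multiply it by $R_xR_y$.

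Fix $1<p<\infty$, and put $q=p/(p-1)$ and $p^*=\max\{p,q\}$. We write $Y^*$ for $Y$ with the dual norm. The symbol $I_X$ denotes the case $K=I$ with $\|\cdot\|_Y$ dual to $\|\cdot\|_X$. The symbol $K^{(m)}$ denotes $\operatorname{diag}(K,\dots,K)$ with $m$ blocks, with the norms of $\ell_p^m(X)$ and $\ell_q^m(Y)$. In a problem with operator $K^{(m)}$, the functions $f$ and $g$ may couple the blocks arbitrarily.

All martingales below are defined on finite probability spaces, with $\mathcal F_0$ trivial. Two martingale difference sequences $(\xi_n)$ and $(\tilde\xi_n)$ for the same filtration are *tangent* if $\xi_n$ and $\tilde\xi_n$ have the same conditional law given $\mathcal F_{n-1}$, for every $n$. Define $T_N(K)$ as the least constant such that
$$\Big\|K\sum_{n=1}^N\tilde\xi_n\Big\|_{L_p(Y^*)}\le T_N(K)\Big\|\sum_{n=1}^N\xi_n\Big\|_{L_p(X)}\tag{4}$$
for all $X$-valued tangent pairs. It depends on $p$ and is nondecreasing in $N$. For Euclidean norms and $p=2$ it equals $L$.

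The UMD constant $\beta_p(E)$ of a Banach space $E$ is the least $\beta$ such that $\|\sum\pm\xi_n\|_{L_p(E)}\le\beta\|\sum\xi_n\|_{L_p(E)}$ for all finite martingale difference sequences and all signs. The space is *UMD* if $\beta_p(E)<\infty$. This property does not depend on $p$, and finite-dimensional spaces have it.

**Fact 1** (Hitczenko, McConnell; see [25] and [24, Section 4.4]). Tangent $E$-valued martingale differences satisfy $\|\sum\tilde\xi_n\|_{L_p(E)}\le\beta_p(E)^2\|\sum\xi_n\|_{L_p(E)}$.

**Fact 2** (Maurey; see [24, Section 4.2]). The constant $\beta_p(E)$ is unchanged if one uses only differences of the form $\xi_n=r_n\,v_n(r_1,\dots,r_{n-1})$, where the $r_n$ are independent uniform signs.

**Fact 3** [22, 26]. One has $\beta_p(\mathbb R)=p^*-1$. The Schatten class $S_p$ satisfies $\beta_p(S_p)\le Cp^*$ with an absolute constant $C$.

**Lemma 1.** *The following hold.*

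1. $T_N(K^{(m)})\le T_N(K)$.
2. $T_N(K)\le L\min\{\beta_p(X),\beta_p(Y^*)\}^2$.
3. $\sup_NT_N(I_X)\ge\beta_p(X)$.

*Proof.* Corresponding blocks of tangent sequences are tangent, so summing the $p$-th powers of (4) gives the first claim. For the second, apply Fact 1 to $(\xi_n),(\tilde\xi_n)$ in $X$, or to $(K\xi_n),(K\tilde\xi_n)$ in $Y^*$. The third follows from Fact 2, because for those differences $(\pm\xi_n)$ is tangent to $(\xi_n)$. ∎

## 3 Primal-Dual Algorithm with Adaptive Preconditioning

We measure the quality of a pair of preconditioners by its *width*
$$w_{\phi,\psi}(x,y)=\phi(x)+\phi^*(K^*y)+\psi(y)+\psi^*(-Kx).$$
By the Fenchel–Young inequality, $\phi(x)+\phi^*(K^*y)$ is a separable upper bound for $\langle Kx,y\rangle$, and $-\psi(y)-\psi^*(-Kx)$ is a separable lower bound. The width is their difference.

For a finitely supported probability measure $\mu$ on $B$, let $\Pi(\mu)$ be the set of probability measures with the same $x$-marginal and the same $y$-marginal as $\mu$. Put
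$$\omega(\mu)=\max_{\nu\in\Pi(\mu)}\int\langle Kx,y\rangle\,d\nu-\min_{\nu\in\Pi(\mu)}\int\langle Kx,y\rangle\,d\nu.$$
Define functions on $B$ by $V_0=0$ and
$$V_{k+1}(z)=\sup\Big\{\omega(\mu)+\int V_k\,d\mu:\ \mu\text{ finitely supported in }B\text{ with mean }z\Big\}.\tag{5}$$
They are bounded, since $0\le\omega\le2LR_xR_y$, and they do not depend on $f$ or $g$.

---

**Algorithm 1 (PDA-P for solving (2))**

*Step 0.* Choose $N\ge1$ and a tolerance $\delta>0$. Set $M=\sup_BV_N$, $A_0\equiv0$ and $n=0$.

*Step 1.* Choose preconditioners $\phi_n,\psi_n$ such that
$$w_{\phi_n,\psi_n}\le M+(n+1)\delta-A_n-V_{N-n-1}\quad\text{on }B.\tag{6}$$

*Step 2.* Compute
$$x_{n+1}=\operatorname{argmin}(g+\phi_n),\qquad y_{n+1}=\operatorname{argmin}(f^*+\psi_n),$$
and set $A_{n+1}=A_n+\alpha_{n+1}$, where $\alpha_{n+1}$ is the affine function
$$\alpha_{n+1}(x,y)=\langle\nabla\phi_n(x_{n+1}),x-x_{n+1}\rangle+\langle Kx_{n+1},y\rangle+\langle\nabla\psi_n(y_{n+1}),y-y_{n+1}\rangle-\langle Kx,y_{n+1}\rangle.$$

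*Step 3.* Increase $n$ by one. If $n<N$, go to Step 1. Otherwise output $(X_N,Y_N)=\frac1N\sum_{i=1}^N(x_i,y_i)$.

---

**Remark 1.** Only Step 2 involves $f$ and $g$. We prove that Step 1 can always be carried out, but we give no efficient procedure for it in general. A call (3) may also cost more than an ordinary proximal step. Section 5 gives explicit preconditioners for $\ell_p$ norms.

### 3.1 Convergence Analysis

**Lemma 2.** *For any preconditioners used in Step 2 and all $(x,y)$, we have $\alpha_{n+1}(x,y)\le w_{\phi_n,\psi_n}(x,y)$. Moreover, $G(X_N,Y_N)\le\frac1N\sup_BA_N$.*

*Proof.* By convexity of $\phi_n$, the first two terms of $\alpha_{n+1}$ add up to at most
$$\phi_n(x)-\phi_n(x_{n+1})+\langle x_{n+1},K^*y\rangle\le\phi_n(x)+\phi_n^*(K^*y).$$
The last two terms are bounded in the same way by $\psi_n(y)+\psi_n^*(-Kx)$. This proves the first claim.

The optimality conditions are $-\nabla\phi_n(x_{n+1})\in\partial g(x_{n+1})$ and $-\nabla\psi_n(y_{n+1})\in\partial f^*(y_{n+1})$. They give
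$$\mathcal L(x_{n+1},y)-\mathcal L(x,y_{n+1})\le\alpha_{n+1}(x,y).$$
The left side is convex in $(x_{n+1},y_{n+1})$, so averaging over $n$ proves the second claim. ∎

The next lemma produces the preconditioners.

**Lemma 3.** *Let $D:B\to\mathbb R$ satisfy $\int D\,d\mu\ge\omega(\mu)$ for every finitely supported probability measure $\mu$ on $B$. Then for each $\delta>0$ there are preconditioners with $w_{\phi,\psi}\le D+\delta$ on $B$.*

*Proof.* Let $\mathcal C$ be the set of quadruples $(u_1,v_1,u_2,v_2)$ with the following properties:

- $u_i:B_X\to\mathbb R$ is $LR_y$-Lipschitz, and $v_i:B_Y\to\mathbb R$ is $LR_x$-Lipschitz;
- all four functions are bounded in absolute value by $2LR_xR_y$;
- $u_1(x)+v_1(y)\ge\langle Kx,y\rangle$ and $u_2(x)+v_2(y)\ge-\langle Kx,y\rangle$ on $B$.

This set is convex, and it is compact by the Arzelà–Ascoli theorem. Write $\Sigma(x,y)=u_1(x)+v_1(y)+u_2(x)+v_2(y)$.

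We first show that each $\mu$ admits an element of $\mathcal C$ with $\int\Sigma\,d\mu\le\omega(\mu)$. By duality for the transportation problem, there are functions $u,v$ on the supports of the two marginals with $u(x)+v(y)\ge\langle Kx,y\rangle$ and with $\int(u+v)\,d\mu$ equal to the maximum in $\omega(\mu)$. Moving a constant from $v$ to $u$, we may assume $\min v=0$. Put
$$u_1(x)=\max_y\{\langle Kx,y\rangle-v(y)\},\qquad v_1(y)=\max_{x\in B_X}\{\langle Kx,y\rangle-u_1(x)\},$$
where the first maximum is over the support of the $y$-marginal. Then $u_1\le u$ and $v_1\le v$ on the supports. Since $u_1(0)=0$, the pair satisfies the requirements in $\mathcal C$. The same construction for $-K$ gives $(u_2,v_2)$.

For a finite set $F\subset B$, the minimax theorem now yields
$$\min_{\mathcal C}\max_F(\Sigma-D)=\max_{\operatorname{supp}\mu\subset F}\ \min_{\mathcal C}\int(\Sigma-D)\,d\mu\le0.$$
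By compactness of $\mathcal C$, a single quadruple satisfies $\Sigma\le D$ on all of $B$.

For this quadruple, define $\phi_0(x)=\max_{y\in B_Y}\{\langle Kx,y\rangle-v_1(y)\}$ on $X$. This function is convex and Lipschitz. It satisfies $\phi_0\le u_1$ on $B_X$ and $\phi_0^*(K^*y)\le v_1(y)$ on $B_Y$. Convolve it with a smooth even probability density of small support, and add a small positive multiple of $\langle x,x\rangle$. The result is a preconditioner $\phi$ with $\phi\ge\phi_0$ everywhere, by Jensen's inequality, and $\phi\le\phi_0+\delta/2$ on $B_X$. Hence
$$\phi(x)+\phi^*(K^*y)\le u_1(x)+v_1(y)+\delta/2\quad\text{on }B.$$
Smoothing $\psi_0(y)=\max_{x\in B_X}\{-\langle Kx,y\rangle-u_2(x)\}$ in the same way gives $\psi(y)+\psi^*(-Kx)\le u_2(x)+v_2(y)+\delta/2$. Adding the two inequalities completes the proof. ∎

**Lemma 4.** $M\le4T_N(K)R_xR_y$.

*Proof.* Unfolding (5), $V_N(z)$ is the supremum of $\mathbb E\sum_{n=1}^N\omega(\mu_n)$ over finite $B$-valued martingales $(\mathbf x_n,\mathbf y_n)$ starting at $z$. Here $\mu_n$ is the conditional law of $(\mathbf x_n,\mathbf y_n)$ given the past.

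Enlarge the probability space as follows. At time $n$, given the past and $\mathbf y_n$, draw additional points $\mathbf x_n^+$ and $\mathbf x_n^-$ so that the conditional laws of $(\mathbf x_n^+,\mathbf y_n)$ and $(\mathbf x_n^-,\mathbf y_n)$ are the maximizer and the minimizer in $\omega(\mu_n)$. The later evolution of the martingale ignores these points.

Both sequences $\xi_n^\pm=\mathbf x_n^\pm-\mathbf x_{n-1}$ are tangent to $(\mathbf x_n-\mathbf x_{n-1})$. Therefore
$$\mathbb E\sum_n\omega(\mu_n)=\sum_n\mathbb E\langle K(\xi_n^+-\xi_n^-),\mathbf y_n\rangle=\mathbb E\Big\langle K\sum_n(\xi_n^+-\xi_n^-),\mathbf y_N\Big\rangle\le2T_N(K)\,\|\mathbf x_N-\mathbf x_0\|_{L_p(X)}R_y.$$
Finally, $\|\mathbf x_N-\mathbf x_0\|_X\le2R_x$. ∎

### 3.2 Ergodic Convergence Rate

**Theorem 1.** *For all norms on $X$ and $Y$, every $K$ and every $1<p<\infty$, PDA-P is well defined and*
$$G(X_N,Y_N)\le\frac{4T_N(K)R_xR_y}{N}+\delta.$$

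*Proof.* We show by induction that
$$A_n+V_{N-n}\le M+n\delta\quad\text{on }B.\tag{7}$$
This holds for $n=0$. Suppose it holds for some $n<N$, and put $D=M+n\delta-A_n-V_{N-n-1}$. Let $\mu$ be finitely supported in $B$ with mean $z$. Since $A_n$ is affine, (7) and (5) give
$$\int D\,d\mu\ge V_{N-n}(z)-\int V_{N-n-1}\,d\mu\ge\omega(\mu).$$
By Lemma 3, preconditioners satisfying (6) exist. Combining (6) with Lemma 2 gives (7) for $n+1$.

At $n=N$ we obtain $A_N\le M+N\delta$ on $B$. Lemmas 2 and 4 finish the proof. ∎

**Remark 2.** By Lemma 1, we may replace $T_N(K)$ by $L\beta_p(X)^2$, whatever the norm on $Y$. If $X$ carries a Schatten $p$-norm, Fact 3 gives $\mathcal E_N(K)=\mathcal O((p^*)^2L/N)$. The spectral and trace norms on $d\times d$ matrices, $d\ge2$, are within a factor $e$ of Schatten norms with $p^*=\max\{2,\ln d\}$. For them, $\mathcal E_N(K)=\mathcal O(L\log^2d/N)$.

**Remark 3.** Restarts accelerate the method if $g$ is $\gamma$-strongly convex for $\|\cdot\|_X$. Put $T=\sup_NT_N(K)$ and $R_j=2^{-j}R_x$. In stage $j\ge0$, use the primal ball of radius $R_j$ about the previous primal output (the origin if $j=0$), with $\lceil40TR_y/(\gamma R_j)\rceil$ iterations and $\delta=\gamma R_j^2/40$. The output $(\hat x,\hat y)$ satisfies
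$$\tfrac\gamma2\|\hat x-\bar x\|_X^2\le\mathcal L(\hat x,\bar y)-\mathcal L(\bar x,\hat y)\le\gamma R_j^2/8,$$
so the next ball contains $\bar x$. Thus the middle quantity is $\mathcal O(T^2R_y^2/(\gamma N^2))$ as the total iteration count $N$ tends to infinity.

## 4 Optimality of the Rate

**Theorem 2.** *For all norms on $X$ and $Y$, every $K$, every $1<p<\infty$ and every $N\ge1$,*
$$\frac{T_N(K)}{160N}\le\liminf_{m\to\infty}\mathcal E_N(K^{(m)})\le\sup_m\mathcal E_N(K^{(m)})\le\frac{4T_N(K)}N.$$

The upper bound follows from Theorem 1 and Lemma 1. For the lower bound, we regard the block index as a sample point. An adversary moves a comparison point along a nearly extremal martingale, in such a way that earlier answers cannot detect the new increments.

### 4.1 Lower Bound

We first put the martingale into a convenient form.

**Lemma 5.** *Let $0<T<T_N(K)$. There is a finite Markov chain with $N$ steps, whose states $v$ carry labels $z(v)\in X\times Y$, of the following form. Each step draws a quadruple $(v_1^+,v_1^-,v_2^+,v_2^-)$ of states and then moves to a uniformly chosen entry of it. Moreover:*

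1. *The labels form a martingale. Its two terminal components have norm at most $1$ in $L_p(X)$ and $L_q(Y)$.*
2. *We have $\mathbb E\langle Kx,y\rangle=0$ if $(x,y)$ is the label at a given time, or the average label of the quadruple of a given step.*
3. *At step $n$, put $(\xi^j,\eta^j)=\frac14\big(z(v_j^+)-z(v_j^-)\big)$ for $j=1,2$. Then*
$$\mathbb E\langle K\xi^j,\eta^j\rangle=0,\qquad|\mathbb E\langle K\xi^1,\eta^2\rangle|=|\mathbb E\langle K\xi^2,\eta^1\rangle|=:c_n,\qquad\sum_{n=1}^Nc_n>\frac T{16}.$$

*Proof.* By (4) and duality, there are tangent sequences $(\xi_n),(\tilde\xi_n)$ and an $\mathcal F_N$-measurable $\mathbf y$ with
$$\Big\|\sum\xi_n\Big\|_{L_p(X)}=\|\mathbf y\|_{L_q(Y)}=1,\qquad\mathbb E\Big\langle K\sum\tilde\xi_n,\mathbf y\Big\rangle>T.$$
Put $\mathbf x_n=\sum_{i\le n}\xi_i$, $\mathbf y_n=\mathbb E[\mathbf y\mid\mathcal F_n]$ and $t_n=\mathbb E\langle K\tilde\xi_n,\mathbf y_n-\mathbf y_{n-1}\rangle$. Then $\sum t_n>T$.

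A state at time $n$ consists of an atom of $\mathcal F_n$ and a uniform sign $\chi$, drawn once at time $0$. Its label is $(\mathbf x_n,\chi\mathbf y_n)$.

Given an atom of $\mathcal F_{n-1}$, draw a successor $v_2$ from the transition law. Then draw $v_1$ from the transition law conditioned on $\xi_n(v_1)=\tilde\xi_n(v_2)$. By tangency, $v_1$ also has the transition law. Let $(v_1^+,v_2^+)$ and $(v_1^-,v_2^-)$ be conditionally independent copies of this pair, and exchange $v_2^+$ with $v_2^-$ if $\chi=-1$.

Every entry has the transition law, which proves the first assertion. The products in the second assertion, and also $\langle K\xi^j,\eta^j\rangle$, are odd in $\chi$, so they have mean zero. Conditional independence of the two copies gives $\mathbb E\langle K\xi^1,\eta^2\rangle=t_n/8$.

Let $b=\mathbb E\langle K\xi^2,\eta^1\rangle$, and choose a sign $\varsigma$ with $|t_n/8+\varsigma b|\ge|t_n|/8$. With probability $1/2$, independently, reorder the quadruple so that $(\xi^1,\eta^1)$ and $(\xi^2,\eta^2)$ are replaced by $\varsigma(\xi^2,\eta^2)$ and $(\xi^1,\eta^1)$. This preserves the first two assertions and the identities $\mathbb E\langle K\xi^j,\eta^j\rangle=0$. Both cross expectations now have absolute value $c_n=|t_n/8+\varsigma b|/2\ge t_n/16$. ∎

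Divide $[0,1)$ into $m$ equal *cells*, and call a function that is constant on each cell a *grid function*. After scaling by $m^{1/p}$ and $m^{1/q}$, the spaces $\ell_p^m(X)$ and $\ell_q^m(Y)$ become the spaces of grid functions in $L_p(X)$ and $L_q(Y)$. The coupling becomes
$$[x,y]=\int_0^1\langle Kx(t),y(t)\rangle\,dt.$$
We also use this formula for step functions that are not grid functions.

**Lemma 6.** *Let $A\subset[0,1)$ be a finite union of intervals, let $a_1,\dots,a_r$ be grid functions with values in $X$ or $Y$, and let $(\pi_1,\dots,\pi_k)$ be a probability vector. Then $A$ can be partitioned into finite unions of intervals $A_1,\dots,A_k$ such that*
$$|A_i|=\pi_i|A|,\qquad\int_{A_i}a_l=\pi_i\int_Aa_l\quad\text{for all }i,l.$$
*This can be done so that $A\cap Q$ is divided for at most $k(1+r\max\{\dim X,\dim Y\})$ cells $Q$.*

*Proof.* Let $t_{Qi}\ge0$ be the fraction of $A\cap Q$ assigned to $A_i$. The constraints are $\sum_it_{Qi}=1$ for each $Q$, together with at most $C=k(1+r\max\{\dim X,\dim Y\})$ further linear equations. They are satisfied by $t_{Qi}=\pi_i$. A vertex of this polytope has at most $m+C$ nonzero entries, so at most $C$ cells have more than one. ∎

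*Proof of Theorem 2.* Fix $0<T<T_N(K)$, the chain of Lemma 5 and a splitting method. Put $\epsilon=T/(320N)$.

*The state of the adversary.* The adversary keeps:

- a finite partition of $[0,1)$ into *parts*, initially trivial;
- a *center* $(x^\circ,y^\circ)$, which is constant on each part;
- two lists of linear *pieces*, initially empty, of the forms $-[\,\cdot\,,y']$ and $[x',\,\cdot\,]$, where $x'$ and $y'$ are constant on each part.

The current $g$ is the maximum of the first list on the unit ball of grid functions, and $+\infty$ outside it. The current $f^*$ is defined in the same way by the second list. An empty maximum is $-\infty$. Two invariants are maintained.

**(I1)** Every answer $a$ given for $g$ satisfies $g(a)\ge-[a,y^\circ]$. Every answer $b$ given for $f^*$ satisfies $f^*(b)\ge[x^\circ,b]$.

**(I2)** Every piece of $g$ is at most $-\epsilon$ at $x^\circ$. Every piece of $f^*$ is at most $-\epsilon$ at $y^\circ$.

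To *draw* a random variable with a prescribed law on each part, we split every part by Lemma 6, applied to all answers given so far. Let $h$ be constant on the new parts, and let $\bar h$ be its average over the old parts. Then
$$[a,h]=[a,\bar h]\tag{8}$$
whenever $a$ is an earlier answer or is constant on the old parts. The same holds with the two arguments exchanged. In particular, a move of the center that has mean zero on every old part preserves (I1) and (I2).

*The schedule.* Put $k_n=\lfloor80Nc_n/T\rfloor$. By Lemma 5, $\sum k_n>4N\ge2N+2$. Draw the initial state, and let the center be its label.

At step $n$ of the chain, draw the quadruple and move the center to its average label. If $k_n=0$, draw the next state and move the center to its label. These moves have mean zero.

If $k_n\ge1$, draw an independent uniform index $\lambda\in\{1,\dots,k_n\}$ and play $k_n$ *rounds*. Round $l$ answers one call and completes step $n$ of the chain on the set $\{\lambda=l\}$. In that round, $\xi^j$ and $\eta^j$ are set to zero outside $\{\lambda=l\}$.

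We shall see that a round selects each entry of the quadruple with probability $1/4$ on every part of $\{\lambda=l\}$. Thus the chain keeps its law, and at the start of each round Lemma 5 gives
$$[x^\circ,y^\circ]=0,\qquad[\xi^j,\eta^j]=0,\qquad|[\xi^1,\eta^2]|=|[\xi^2,\eta^1]|=c_n/k_n\ge4\epsilon.\tag{9}$$

*One round.* Suppose the method calls $g$ with the preconditioner $\phi$. Draw a uniform sign $\zeta$ on every part, and consider the four linear functions
$$\ell_{j,s}(x)=-\big[x,\ y^\circ+\tfrac s2\zeta\eta^j\big],\qquad j\in\{1,2\},\ s=\pm1.$$
Let $a$ minimize $\max\{g,\min_{j,s}\ell_{j,s}\}+\phi$ over the unit ball of grid functions. Choose $(j,s)$ to minimize $\ell_{j,s}(a)$, and let $i$ be the index other than $j$. Then
$$s[a,\zeta\eta^j]\ge|[a,\zeta\eta^i]|.\tag{10}$$
Add $\ell_{j,s}$ to the pieces of $g$, and give the answer $a$.

The point $a$ minimizes the new $g+\phi$, because this function dominates the one just minimized and agrees with it at $a$. At an earlier answer $a'$, (8) and (I1) give $\ell_{j,s}(a')=-[a',y^\circ]\le g(a')$. So the new piece leaves $g(a')$ unchanged and can only increase $g$ elsewhere. All earlier answers therefore remain correct.

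Now put $s_j=s$ and $s_i=\frac s2\operatorname{sign}[\xi^i,\eta^j]$. On $\{\lambda=l\}$, draw the next state with probabilities
$$\mathbb P(v_k^\pm)=\tfrac14(1\pm s_k\zeta),\qquad k=1,2,$$
and move the center to its label. Averaged over $\zeta$, these probabilities equal $1/4$, as required.

Denote the new center by $(x^+,y^+)$. Its average over the parts that existed just before this last draw is
$$\big(x^\circ+\zeta(s_1\xi^1+s_2\xi^2),\ \ y^\circ+\zeta(s_1\eta^1+s_2\eta^2)\big).$$
Applying (8) twice shows that (I1) and (I2) persist for the old answers and pieces. For the new answer, (8) and (10) give
$$[a,y^+]=[a,y^\circ]+s[a,\zeta\eta^j]+s_i[a,\zeta\eta^i]\ge[a,y^\circ]+\tfrac s2[a,\zeta\eta^j]=-\ell_{j,s}(a)\ge-g(a).$$
For the new piece, the terms linear in $\zeta$ integrate to zero, so (8) and (9) give
$$\ell_{j,s}(x^+)=-[x^\circ,y^\circ]-\tfrac12[\xi^j,\eta^j]-\tfrac14|[\xi^i,\eta^j]|\le-\epsilon.$$
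Both invariants hold again. A call to $f^*$ is treated in the same way, after exchanging the two spaces and changing the sign of the coupling. This exchange preserves (9).

*The output.* Let $(\hat x,\hat y)$ be the output of the method. If it lies outside the unit balls, its gap is infinite, and we replace it by $(0,0)$ to finish the construction. Play two more rounds, with $\hat x$ and $\hat y$ in place of the minimizers. Only the choice of $(j,s)$ was used to verify the invariants, so (I1) holds for $\hat x$ and $\hat y$.

The final $g$ and $f^*$ are finite, convex and continuous on the unit balls and infinite outside. Hence (2) has a saddle point in $B$. All answers are correct for this pair.

By the martingale property, $\|x^\circ\|_{L_p(X)}\le1$ and $\|y^\circ\|_{L_q(Y)}\le1$. The cell averages $x^m,y^m$ of the final center therefore lie in the unit balls.

The number of draws and the number of outcomes of each are bounded independently of $m$ and of the method. By Lemma 6, so is the number of cells ever divided. The center and the functions defining the pieces are uniformly bounded as well. Thus (I2) gives
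$$g(x^m)\le-\epsilon+\mathcal O(1/m),\qquad f^*(y^m)\le-\epsilon+\mathcal O(1/m).$$
Since $\hat x$ and $\hat y$ are grid functions, comparison with $(x^m,y^m)$ and (I1) yield
$$G(\hat x,\hat y)\ge\big(g(\hat x)+[\hat x,y^\circ]\big)+\big(f^*(\hat y)-[x^\circ,\hat y]\big)-g(x^m)-f^*(y^m)\ge2\epsilon-\mathcal O(1/m).$$
Letting $m\to\infty$ and then $T\to T_N(K)$ completes the proof. ∎

### 4.2 Spaces with Rate $\mathcal O(1/N)$

**Theorem 3.** *Let $E\ne\{0\}$ be a real Banach space and let $1<p<\infty$. Let $C(E)\in[0,+\infty]$ be the least constant such that $\mathcal E_N(I_X)\le C(E)/N$ for all $N$ and all spaces $X=\ell_p^m(F)$, where $m\ge1$ and $F\subset E$ is finite-dimensional. Then*
$$\beta_p(E)/160\le C(E)\le4\beta_p(E)^2.$$
*In particular, $C(E)$ is finite if and only if $E$ is UMD.*

*Proof.* For $X=\ell_p^m(F)$ we have $I_X=(I_F)^{(m)}$. By Theorem 2, $C(E)$ lies between $1/160$ and $4$ times $\sup_{F,N}T_N(I_F)$. A martingale on a finite probability space has finite-dimensional range, so $\sup_F\beta_p(F)=\beta_p(E)$. Now apply Lemma 1. ∎

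There are superreflexive spaces that are not UMD [27]. Hence uniform convexity and uniform smoothness of the norm do not suffice for the rate $\mathcal O(1/N)$, however the method is preconditioned.

## 5 Diagonal Preconditioning for $\ell_p$ Norms

Let $X=\mathbb R^d$ and $Y=\mathbb R^{d'}$ carry the $\ell_p$ and $\ell_q$ norms. We take $p\ge2$; the case $p<2$ follows by exchanging the roles of the variables. Suppose $K$ has no zero row or column, and put
$$c=\max_j\sum_i|K_{ij}|,\qquad r=\max_i\sum_j|K_{ij}|,\qquad\widehat L=c^{1/p}r^{1/q}.$$
With the convention $0^0=1$, define the scalar functions
$$h_t(\xi)=2p|t|^{2-q}\xi^2+p^p|\xi|^p,$$
$$u(s,t)=(2p|s|)^p+\frac{|t|^q}q+\max_{a\in\mathbb R}\Big\{2p|a|^{p-2}s^2+at-\frac{|a|^p}p\Big\}.$$

**Lemma 7.** *The function $u$ is convex and satisfies $0\le u(s,t)\le3\big((2p|s|)^p+|t|^q\big)$. For every $v\in\partial u(s,t)$,*
$$u(s+\xi,t+\eta)-u(s,t)-\langle v,(\xi,\eta)\rangle\ge h_t(\xi)+h_t^*(\eta).\tag{11}$$

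*Proof.* Convexity is clear, and taking $a=0$ shows $u\ge0$. With $S=2p|s|$ we have $2p|a|^{p-2}s^2\le(|a|^p+S^p)/(2p)$. So the maximum is at most $S^p/(2p)+2^{q-1}|t|^q/q$, which gives the upper bound.

To prove (11), we estimate the contributions of the three terms of $u$ to its left side.

For the first term, Clarkson's inequality gives $|s+\xi|^p+|s|^p\ge2|s+\xi/2|^p+2|\xi/2|^p$. Together with convexity, this shows that the contribution is at least $(2p)^p2^{1-p}|\xi|^p\ge p^p|\xi|^p$.

For the third term, every maximizer satisfies $|a|^{p-1}\ge|t|$. Indeed, if $t\neq0$ then $at\ge0$ at a maximizer, and on that half-line the expression increases strictly with $|a|$ while $|a|^{p-1}<|t|$. Each subgradient is a convex combination of gradients of active expressions. The contribution is therefore at least $2p|t|^{(p-2)/(p-1)}\xi^2=2p|t|^{2-q}\xi^2$.

The second term contributes $k(\eta)=|t+\eta|^q/q-|t|^q/q-b\eta$, where $b=\operatorname{sign}(t)|t|^{q-1}$. By Taylor's formula,
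$$k^*(\xi)=\frac{|b+\xi|^p}p-\frac{|b|^p}p-t\xi\le\frac{p-1}2(|b|+|\xi|)^{p-2}\xi^2.$$
If $|\xi|\le|b|/(p-1)$, then $(|b|+|\xi|)^{p-2}\le e|b|^{p-2}=e|t|^{2-q}$. Otherwise $(|b|+|\xi|)^{p-2}\le(p|\xi|)^{p-2}$. In both cases $k^*(\xi)\le h_t(\xi)$. Hence $k\ge h_t^*$. ∎

---

**Algorithm 2 (Diagonal PDA-P for $\ell_p$ norms)**

*Step 0.* Choose $\kappa>0$ with $c(2p\kappa R_x)^p=r(R_y/\kappa)^q$. Set $A_0\equiv0$, $n=0$ and
$$U(x,y)=2\sum_{i,j}|K_{ij}|\,u(\kappa x_j,y_i/\kappa).$$

*Step 1.* Compute a minimizer $(x^\circ,y^\circ)$ of $U-A_n$ over $X\times Y$. With $t_i=y_i^\circ/\kappa$, put
$$H(\xi)=\sum_{i,j}|K_{ij}|\,h_{t_i}(\kappa\xi_j),\qquad\widehat H(\eta)=\sum_{i,j}|K_{ij}|\,h_{t_i}^*(\eta_i/\kappa),$$
$$\phi_n(x)=\langle Kx,y^\circ\rangle+H(x-x^\circ),\qquad\psi_n(y)=-\langle Kx^\circ,y\rangle+\widehat H(y-y^\circ).$$

*Step 2.* Perform Step 2 of Algorithm 1.

*Step 3.* Increase $n$ by one and go to Step 1.

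---

Both preconditioners are sums of functions of single coordinates. For $p=2$ they are quadratic, with weights proportional to the absolute column and row sums of $K$, as in [7]. Step 1 is an explicit convex problem that does not involve $f$ or $g$. For diagonal $K$ it splits into problems in two variables.

**Theorem 4.** *Under the assumptions of this section, the averages of the iterates of Algorithm 2 satisfy, for every $N\ge1$,*
$$G(X_N,Y_N)\le\frac{24\,p\,\widehat L\,R_xR_y}N.$$

*Proof.* The function $U$ is superlinear, so Step 1 is well defined. Since $h_t$ is even, the Fenchel–Young inequality gives $|\langle K\xi,\eta\rangle|\le H(\xi)+\widehat H(\eta)$. Hence
$$\phi_n^*(K^*y)\le\langle Kx^\circ,y-y^\circ\rangle+\widehat H(y-y^\circ),\qquad\psi_n^*(-Kx)\le-\langle K(x-x^\circ),y^\circ\rangle+H(x-x^\circ).$$
On adding $\phi_n(x)+\psi_n(y)$, the terms containing $K$ cancel, and we obtain
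$$w_{\phi_n,\psi_n}(x,y)\le2H(x-x^\circ)+2\widehat H(y-y^\circ)\le(U-A_n)(x,y)-\min(U-A_n).$$
The second inequality follows from (11), because $\nabla A_n\in\partial U(x^\circ,y^\circ)$.

By Lemma 2, $\min(U-A_n)$ is therefore nondecreasing in $n$. It is nonnegative at $n=0$, so $A_N\le U$. On $B$, Lemma 7 and the choice of $\kappa$ give
$$U\le6\big(c(2p\kappa R_x)^p+r(R_y/\kappa)^q\big)=24\,p\,\widehat LR_xR_y.$$
Lemma 2 completes the proof. ∎

**Remark 4.** The dependence on $p$ is sharp. Theorems 2 and 4, with Lemma 1 and Fact 3, show that for each $1<p<\infty$ and all sufficiently large $N$,
$$\frac{p^*-1}{161N}\le\sup_d\mathcal E_N(I_{\ell_p^d})\le\frac{24p^*}N.$$

No choice of scalar step sizes can replace the preconditioners.

**Theorem 5.** *Let $p>2$, $d\ge4N+4$, $K=I_{\ell_p^d}$ and $R_x=R_y=1$. Consider a deterministic method that knows $f$ and evaluates $\mathrm{Prox}_{\tau g}$, for the standard inner product, at most $N$ times with arbitrary points and step sizes. There is a problem with a saddle point in $B$ on which its output satisfies*
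$$G(\hat x,\hat y)\ge\frac1{2N+2}\Big(\frac d{12(N+1)^2}\Big)^{1/2-1/p}.$$

*Proof.* Put $\vartheta=1/2-1/p$, $k=2N+2$ and $n=\lfloor d/k\rfloor-1$, so that $n\ge d/(3k)$. Let $Z'$ be spanned by the indicator vectors of $k$ disjoint sets of $n$ coordinates, and let $Z''$ be spanned by $k$ further coordinate vectors. Then $\|x\|_p\le n^{-\vartheta}\|x\|_2$ on $Z'$ and $\|y\|_q\le k^\vartheta\|y\|_2$ on $Z''$. Let $f^*$ be the indicator function of $Z''$, and set
$$\rho=\frac{n^\vartheta}{\sqrt{N+1}},\qquad\kappa=\frac{k^{-\vartheta}}{2\sqrt{N+1}}.$$

We may assume that there are exactly $N$ queries $w_1,\dots,w_N$, and we put $w_{N+1}=\hat x$. On receiving $w_t$, choose Euclidean unit vectors $e_t'\in Z'$ and $e_t''\in Z''$ orthogonal to $w_1,\dots,w_t$ and to the previously chosen unit vectors. This is possible because $2t-1<k$. Define
$$\ell_t(x)=\kappa\Big\langle2\sum_{s<t}e_s''+e_t''+e_t',\ x\Big\rangle,\qquad g_t=\max_{s\le t}\ell_s.$$
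For $t\le N$, answer $a_t=\mathrm{Prox}_{\tau_tg_t}(w_t)$, where $\tau_t$ is the step size of the query. Finally, put
$$\bar x=-\rho\sum_{t=1}^{N+1}e_t',\qquad\bar y=-2\kappa\sum_{t=1}^{N+1}e_t'',\qquad g(x)=\max\{g_{N+1}(x),\ -\langle x,\bar y\rangle-\kappa\rho\}.$$

The vector $(w_t-a_t)/\tau_t$ is a convex combination of $\nabla\ell_1,\dots,\nabla\ell_t$. Hence $\langle e_t',a_t\rangle=\langle e_t'',a_t\rangle$, and $a_t$ is orthogonal to all later unit vectors. It follows that $\ell_s(a_t)=-\langle a_t,\bar y\rangle=\ell_t(a_t)$ for $s>t$. Thus $g\ge g_t$ with equality at $a_t$, and all answers are correct for $g$.

We have $(\bar x,\bar y)\in B$ and $\ell_t(\bar x)=-\kappa\rho$ for all $t$. So $g(\bar x)=-\kappa\rho$ and $-\bar y\in\partial g(\bar x)$. Since also $\bar x\perp Z''$, the pair $(\bar x,\bar y)$ is a saddle point.

If $\hat y\notin Z''$, the gap is infinite. Otherwise $\langle\bar x,\hat y\rangle=0$, and $g(\hat x)\ge\ell_{N+1}(\hat x)=-\langle\hat x,\bar y\rangle$ gives
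$$G(\hat x,\hat y)\ge g(\hat x)+\langle\hat x,\bar y\rangle-g(\bar x)\ge\kappa\rho=\frac1k\Big(\frac nk\Big)^\vartheta.$$
The bound follows from $n\ge d/(3k)$. ∎

## 6 Conclusions

Uniformly over diagonal copies of $K$, the best worst-case rate of deterministic preconditioned splitting is $T_N(K)/N$, up to absolute constants. For Euclidean norms and $p=2$, the ordinary PDA already attains this rate, so preconditioning gains at most a constant in this sense. For $\ell_p$ norms with $p>2$, coordinatewise preconditioning removes a dependence on the dimension that no deterministic step size rule can remove. For identity couplings on $\ell_p$-sums, the rate $\mathcal O(1/N)$ is equivalent to the UMD property.

The lower bound of Theorem 2 may need a very large number of copies, so it does not determine $\mathcal E_N(K)$ for a single fixed operator. It also does not cover randomized methods. A further open problem is to find efficiently computable preconditioners that attain the bounds of Remark 2 for matrix norms.

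## References

1. X. Chang, S. Liu. First-order primal-dual algorithm with correction. arXiv:1906.07013, 2019.
2. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 2011.
3. Y. Malitsky, T. Pock. A first-order primal-dual algorithm with linesearch. SIAM J. Optim. 28, 2018.
4. S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.
5. M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.
6. S. Xu, B. He. Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems. arXiv:2603.00644, 2026.
7. T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.
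8. Y. Liu, Y. Xu, W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. J. Sci. Comput. 86, 2021.
9. A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. 159, 2016.
10. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
11. Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. Math. Program. 109, 2007.
12. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
13. A. Jambulapati, K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. NeurIPS, 2023.
14. A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
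15. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
16. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 2021.
17. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
18. I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426, 2025; Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.
19. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
20. A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.
21. D. Foster, A. Rakhlin, K. Sridharan. ZigZag: a new approach to adaptive online learning. COLT, 2017.
22. D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab. 12, 1984.
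23. F. Nazarov, S. Treil. The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis. Algebra i Analiz 8, 1996.
24. T. Hytönen, J. van Neerven, M. Veraar, L. Weis. Analysis in Banach Spaces, Volume I. Springer, 2016.
25. T. McConnell. Decoupling and stochastic integration in UMD Banach spaces. Probab. Math. Statist. 10, 1989.
26. N. Randrianantoanina. Non-commutative martingale transforms. J. Funct. Anal. 194, 2002.
27. J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. Ark. Mat. 21, 1983.
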